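# Does Transfer Compound? Minimax Regret for Chains of Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the transfer model of Cai, Cai and Li, the log of a source bandit helps a single target bandit. We ask what happens when the target's log becomes the next source, and so on, with only the latest log retained. For a chain of $m$ nonparametric contextual bandits of $n$ rounds each, we determine the minimax regret up to logarithmic factors in $n$, for every $m\ge2$ and every size of the initial source. Transfer compounds as if all data were kept, until the effective sample size reaches $n^{(d+2\beta)/D}$, and then it stops. The exponent $D$ is an explicit function of the dimension $d$, the smoothness $\beta$, the margin exponent $\alpha$ and the transfer exponent $\gamma$. It changes form at $\alpha(\beta+\gamma)=d$ and stays below $d+\beta$ however severe the covariate shift is. We also show that a simple imitation rule obtains part of the gain.

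## 1 Introduction

A hospital that starts to personalize its treatments can often consult the records of another hospital with a different patient population. Cai, Cai and Li (2024) model this as a nonparametric contextual bandit under covariate shift. With $n_P$ source observations, they show that the minimax regret over $n_Q$ target rounds has order

$$
n_Q\Big(n_Q+(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}\Big)^{-\frac{\beta(1+\alpha)}{d+2\beta}},\tag{1}
$$

where $\kappa$ measures how evenly the source explored the arms.

The target also leaves a log, which a third hospital may use, and so on. The same situation arises in one institution that must periodically erase everything except its latest records. Does the benefit of transfer build up along such a chain?

Formula (1) suggests that it does not. A source with $n_P=n_Q$ leaves the rate unchanged. Moreover, a target that profits from its source stops pulling bad arms, so its own log has $\kappa=0$.

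However, the lower bound behind (1) uses a logging rule unrelated to the reward functions. In a chain, the logged arms can reflect everything learned earlier. They are not free storage: each departure from the best arm is regret, and the current population may seldom visit the places where departures are cheap. The problem is to find how much knowledge a log can carry at an affordable regret.

### 1.1 Main contribution

We show that, up to logarithmic factors, the minimax regret per deployment is $n\,n_{\rm eff}^{-\beta(1+\alpha)/(d+2\beta)}$, where

$$
n_{\rm eff}=\Big(mn+(\kappa n_P)^{\frac{d+2\beta}{d+2\beta+\gamma}}\Big)\wedge n^{\frac{d+2\beta}{D}},
\qquad
D=d+\min\Big\{\frac{\beta\gamma}{\beta+\gamma},\ \frac{\beta(d-\alpha\beta+\gamma)}{d+\beta+\gamma}\Big\}.\tag{2}
$$

Since $D<d+\beta$, a log of length $n$ in a long chain is worth polynomially more than $n$ fresh observations. In (1) it is never worth more than $n$.

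The upper bound comes from a policy that passes on coarse knowledge by playing well, and writes fine knowledge into its choices between nearly tied arms. The lower bound limits the information in a log by the regret of the deployment that produced it.

We also analyze a rule that merely copies successful decisions from the previous log. It attains the same rate with $D$ replaced by $d+\beta+\gamma$.

### 1.2 Related works

**Contextual bandits and transfer.** Rigollet and Zeevi (2010) and Perchet and Rigollet (2013) established the rates without source data. Our learning step is a variant of the latter's adaptively binned elimination. The transfer exponent is due to Kpotufe and Martinet (2021). Suk and Kpotufe (2021) follow one learner with unrestricted memory through covariate shifts. Prevost et al. (2026) study transfer from an unknown adaptive source policy in bandits without covariates. The closest work is Cai, Cai and Li (2024), which treats a single transfer.

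**Limited memory and retention.** Finite-memory learning goes back to Hellman and Cover (1970), and Lyu and Huang (2026) study memory in Lipschitz bandits. Schneider and Vodrahalli (2024) consider online learners with bounded recall. Immorlica et al. (2024) show that a learner who may keep only recent data can encode older knowledge in the choice of which points to keep. Our learner cannot curate its log, and it pays in regret for what it stores.

**Information in actions.** Signalling through actions appears in multiplayer bandits (Boursier and Perchet, 2019) and Markov decision processes (Sokota et al., 2022). We use Shannon's (1948) random coding for this purpose. The rule in Section 4 is a form of proportional imitation (Schlag, 1998), and Celis, Krafft and Vishnoi (2017) analyze a relative of it in finite populations. Its tuning follows the balance between selection and drift in population genetics (Kimura, 1962). To our knowledge, the chain problem and the rate (2) are new.

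### 1.3 Organization

Section 2 gives the model, Section 3 the algorithm and the minimax rate, and Section 4 the imitation rule. Section 5 lists open questions. All proofs are in the appendices.

### 1.4 Notation

Let $\mathcal X=[0,1]^d$ with the $\ell_\infty$ distance and closed balls $B(x,\rho)$. A *bin* of level $l$ is a closed dyadic cube $B$ of side $|B|=2^{-l}$, and $sB$ is the concentric cube of side $s|B|$, intersected with $\mathcal X$. Boundaries of cubes have probability zero and are ignored. Constants, including those in $\lesssim$ and $\asymp$, do not depend on $n,m,n_P$ or $\kappa$.

## 2 Problem formulation

### 2.1 Chains of contextual bandits

There is a fixed number $K\ge2$ of arms. Given the covariate $x$, arm $k$ yields a reward in $[0,1]$ with mean $f_k(x)$. Its conditional law is the same in every population. The *gap* of arm $k$ at $x$ is $\max_i f_i(x)-f_k(x)$.

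The source log $\mathcal D_0$ consists of $n_P\ge0$ independent triples (covariate, arm, reward), with covariate law $Q_0$ and arm law $\mu(\cdot\mid x)$. Deployments $j=1,\dots,m$ follow, each with $n\ge2$ rounds. In round $t$, deployment $j$ sees a fresh covariate $X_{j,t}\sim Q_j$, pulls an arm $\pi_{j,t}$ and receives its reward. Its log $\mathcal D_j$ is the ordered list of these $n$ triples.

A *chain policy* chooses $\pi_{j,t}$ using only:

- the log $\mathcal D_{j-1}$;
- the earlier rounds of deployment $j$ and the covariate $X_{j,t}$;
- randomness independent of the instance, which the deployments may share.

The policy knows $j,m,n,n_P$ and the parameters below, but no distribution or reward function. Let $R_j$ be the expected sum of the gaps of the arms pulled in deployment $j$. We study

$$
\overline R(\pi)=\frac1m\sum_{j=1}^mR_j .
$$

### 2.2 Assumptions

The populations are compared with an unknown reference law $Q$ on $\mathcal X$.

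**Assumption 1 (Smoothness).** For some $\beta\in(0,1]$, we have $|f_k(x)-f_k(x')|\le C_\beta\|x-x'\|_\infty^\beta$ for all $k,x,x'$.

**Assumption 2 (Margin).** Let $g(x)$ be the difference between the two largest of $f_1(x),\dots,f_K(x)$, counted with multiplicity. Then $Q(g\le\delta)\le C_\alpha\delta^\alpha$ for all $\delta>0$, where $0\le\alpha\beta\le d$.

**Assumption 3 (Bounded density).** For $x\in\operatorname{supp}Q$ and $\rho\in(0,1]$, we have $\underline q\rho^d\le Q(B(x,\rho))\le\overline q\rho^d$.

**Assumption 4 (Transfer).** There are $\gamma\in[0,\infty)$ and $\kappa\in[0,1]$ such that, for all $0\le j\le m$, $k\le K$, $x\in\operatorname{supp}Q$ and $\rho\in(0,1]$,

$$
Q_j\le\overline C\,Q,\qquad Q_j(B(x,\rho))\ge c_\gamma\rho^\gamma Q(B(x,\rho)),\qquad \mu(k\mid x)\ge\kappa/K .
$$

In particular, each population has transfer exponent at most $\gamma$ with respect to every other. Write $\Pi$ for the class of instances satisfying Assumptions 1–4.

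*Remark.* When $\alpha>0$, Assumption 2 makes the best arm almost surely unique. The margin condition of Cai, Cai and Li also permits exact ties on sets of positive probability.

## 3 Minimax rate of convergence

Put

$$
\theta=\max\Big\{\frac{\beta}{\beta+\gamma},\ \frac{\beta(1+\alpha)}{d+\beta+\gamma}\Big\}\in(0,1],
$$

so that $D=d+\beta(1-\theta)$. For $h\in(0,1]$, $r=h^\theta$ and $N=h^{\alpha\beta-d}$, we have

$$
r^{d+\gamma}=h^D\min\{(r/h)^d,N\},\qquad Nr^\beta=h^{\beta(1+\alpha)-D}.\tag{3}
$$

The second identity is immediate. For the first, dividing $r^{d+\gamma}$ by $h^D(r/h)^d$ and by $h^DN$ gives $h^{\theta(\beta+\gamma)-\beta}$ and $h^{\theta(d+\beta+\gamma)-\beta(1+\alpha)}$. Both exponents are nonnegative, and one is zero.

These identities suggest where $D$ comes from. Working at resolution $h$ costs about $nh^{\beta(1+\alpha)}$ per deployment and leaves about $N$ bins to describe. A cube of side $r$ contains at most $\min\{(r/h)^d,N\}$ of these bins and receives at least about $nr^{d+\gamma}$ visits. Each visit can carry one bit at regret $r^\beta$. When $nh^D=1$, the visits just suffice, and the cost $Nr^\beta$ of writing equals $nh^{\beta(1+\alpha)}$.

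### 3.1 Algorithm

We describe the policy for $n$ larger than a constant and $m\le2n^2$. A longer chain is cut into runs of between $n^2$ and $2n^2$ deployments, each started afresh without source data. This leaves $n_{\rm eff}$ unchanged, because $(d+2\beta)/D\le3$.

**Parameters.** Let $h=2^{-L}$ be the smallest power of two that is at least $(\log n)^{4/d}n_{\rm eff}^{-1/(d+2\beta)}$. Set

$$
l_\star=\lfloor\theta L\rfloor,\quad r=2^{-l_\star},\quad \tau_l=\lceil2^{1+2\beta l}\log n\rceil,\quad \varepsilon_l=(2C_\beta+1)2^{-\beta l},\quad M=\lceil10K\log_2n\rceil .
$$

The policy is in *source mode* if $(\kappa n_P)^{(d+2\beta)/(d+2\beta+\gamma)}\ge mn$. In that mode put $\lambda_j=l_\star$. Otherwise let $\lambda_j$ be the largest integer $\lambda\in[0,l_\star]$ with $K\sum_{l<\lambda}\tau_l\le j$.

**Nodes.** The policy maintains a list of nodes with disjoint bins. A *node* consists of:

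- a bin $B$ of level $l\le L$;
- a set $I$ of at least two arms, with one designated *lead* arm;
- a status, open or closed;
- integer counters $0\le s_k\le u_k\le\tau_l$ for $k\in I$.

The root has bin $\mathcal X$, all arms, lead arm 1 and zero counters, and is open. Giving a node a reward $Y$ of arm $k$ adds one to $u_k$ and a Bernoulli$(Y)$ variable to $s_k$.

When $u_k=\tau_l$ for all $k\in I$, the node is *resolved*. Choose $\hat k$ maximizing $s_k$ and put

$$
I'=\{k\in I:\ s_k\ge s_{\hat k}-8\tau_l\varepsilon_l\}.
$$

If $I'=\{\hat k\}$, the node keeps its set $I$, takes $\hat k$ as lead and is closed. We then call it *decided*. Otherwise it is replaced by $2^d$ children with arm set $I'$, lead $\hat k$ and zero counters. The children are open unless their level is $L$.

The *default arm* at $x$ is the lead of the current node whose bin contains $x$. If there is no such node, it is the arm pulled at the covariate nearest to $x$ among the Step 2 rounds of $\mathcal D_{j-1}$ (an arbitrary arm if $j=1$).

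**Visits and codewords.** A *slot* is a pair consisting of a level $l\le L$ and a residue class in $(\mathbb Z/11)^d$. A bin belongs to the slot given by its level and its position modulo 11. Thus the cubes $11B$ within one slot are disjoint. Each round is assigned one of the $S=11^d(L+1)$ slots uniformly at random. For $s\in\{3,11\}$, a round *visits* $sB$ if it has the slot of $B$ and its covariate lies in $sB$.

The *host* of a node is its own bin if its level is at most $l_\star$, and its ancestor bin of level $l_\star$ otherwise. For every $j$ and every possible node $\sigma$, draw an independent uniform word $c_j(\sigma)\in\{0,1\}^M$. A group of $M$ rounds *spells* $\sigma$ if its arms form this word, with 0 and 1 standing for the two lowest-numbered arms in the set $I$ of $\sigma$. The slots and words are the shared randomness.

**Algorithm 1 (deployment $j$).**

0. **Read.** If $j\ge2$, list every $\sigma$ that is spelled by one of its host's groups in Step 3 of $\mathcal D_{j-1}$. If $j=1$, start with the root. In source mode, the first deployment then repeatedly resolves open nodes, using for each arm the first $\tau_l$ source observations of that arm in $3B$. It discards any open node for which there are too few.
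1. **Learn** ($n-2\lfloor n/3\rfloor$ rounds). If a round visits $3B$ for an open node with bin $B$, pull an arm $k\in I$ with $u_k<\tau_l$ and give the reward to that node. Otherwise pull the default arm.
2. **Demonstrate** ($\lfloor n/3\rfloor$ rounds). Pull the default arm.
3. **Write** ($\lfloor n/3\rfloor$ rounds). The nodes of level at least $\lambda_j$ are *handed on*. For each bin $H$, cut this step's visits to $11H$ into consecutive groups of $M$. Use the first groups to spell the handed-on nodes hosted by $H$, one node per group. In all other rounds pull the default arm.

If Step 0 returns overlapping bins, the deployment plays arbitrarily. There are $n^{O(K)}$ possible nodes, so reading takes polynomial time.

Coarse nodes are dropped because writing them forever would be too expensive. Their content survives through Step 2, at no cost.

### 3.2 Minimax rate of convergence

**Theorem 1 (Upper bound).** *For all $n\ge2$, $m\ge1$ and $n_P\ge0$, Algorithm 1 satisfies*

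$$
\sup_\Pi\overline R(\pi)\le C\,n\,n_{\rm eff}^{-\frac{\beta(1+\alpha)}{d+2\beta}}\log^8n .
$$

**Theorem 2 (Lower bound).** *Suppose that $\underline q,c_\gamma$ are small enough and $\overline q,\overline C,C_\alpha$ are large enough, in terms of $d,\alpha,\beta,\gamma,C_\beta$. For all $n\ge2$, $m\ge2$ and $n_P\ge0$, every chain policy satisfies*

$$
\sup_\Pi\overline R(\pi)\ge \frac{c}{\log n}\;n\,n_{\rm eff}^{-\frac{\beta(1+\alpha)}{d+2\beta}} .
$$

The proofs are in Appendices A and B. We note several consequences, ignoring logarithms.

- **At first nothing is lost.** Below the ceiling in (2), the total regret is (1) with $n_Q=mn$. This is the rate of a single learner who keeps all the data.
- **Compounding stops.** In a long chain the regret per deployment is $n^{1-\beta(1+\alpha)/D}$. An arbitrarily large source cannot improve on this, even when $m=2$.
- **Covariate shift does bounded harm.** The exponent $D$ equals $d$ at $\gamma=0$ and increases to $d+\beta$ as $\gamma\to\infty$. In (1), by contrast, a source of given size becomes worthless as $\gamma\to\infty$.
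- **There are two regimes.** If $\alpha(\beta+\gamma)\le d$, then $D=d+\beta\gamma/(\beta+\gamma)$, which is free of $\alpha$. Otherwise the second expression in (2) applies, and all $N$ bins fit inside one cube of side $r$.

For example, take $d=2$ and $\alpha=\beta=1$. Formula (1) with $n_P=n_Q=n$ gives regret $n^{1/2}$ for every $\gamma$. A long chain has polylogarithmic regret per deployment at $\gamma=0$, regret $n^{1/5}$ at $\gamma=1$, and regret below $n^{1/3}$ for every finite $\gamma$.

## 4 Compounding by imitation

Algorithm 1 relies on an agreed code and on the order of the log. Transfer can compound without either. Let $h$ be a power of two of order $(\log^2n/n)^{1/(d+\beta+\gamma)}$, and let $\eta=h^{\beta(2+\alpha)}$.

**Algorithm 2.** On seeing $x$, find the bin of side $h$ containing it. With probability $\eta$, or if the previous log has fewer than two entries in that bin, pull a uniformly random arm. Otherwise draw a uniformly random ordered pair of distinct entries in the bin. Copy the arm of the first with probability equal to its reward, and otherwise copy the arm of the second.

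**Theorem 3.** *For instances in $\Pi$ with $\operatorname{supp}Q=\mathcal X$, Algorithm 2 satisfies, for every $j\ge n^2$,*

$$
R_j\le Cn\Big(\frac{\log^2n}{n}\Big)^{\frac{\beta(1+\alpha)}{d+\beta+\gamma}} .
$$

For $\gamma<\beta$ this is polynomially smaller than (1) with $n_P=n_Q=n$. Detecting a gap $\Delta$ from one log takes about $\Delta^{-2}$ entries per bin, whereas repeated imitation needs only about $\Delta^{-1}$. The proof is in Appendix C.

## 5 Discussion

We have found how far transfer compounds when only the latest log survives. The exact logarithmic factors remain open. So does the rate under a margin condition that allows ties: Theorem 2 still applies there, but the count of nodes in the proof of Theorem 1 does not. Both algorithms also trust the preceding deployment to have followed the protocol. It would be useful to know the price of protection against one that did not.

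## Appendix A. Proof of Theorem 1

For bounded $n$ the claim is trivial, since $n_{\rm eff}\le n^3$. So let $n$ be large and $m\le2n^2$. Put $N=h^{\alpha\beta-d}$. The choice of $h$ gives $nh^D\ge\log^4n$, and in particular $h^{-d}\le n$. Since $r\asymp h^\theta$, identity (3) yields

$$
nr^{d+\gamma}\gtrsim\min\{(r/h)^d,N\}\log^4n,\qquad Nr^\beta\log^4n\lesssim nh^{\beta(1+\alpha)}.\tag{4}
$$

The choice of $h$ also gives

$$
\kappa n_Ph^{d+2\beta+\gamma}\gtrsim\log^4n\ \text{ in source mode},\qquad mnh^{d+2\beta}\gtrsim\log^4n\ \text{ otherwise}.\tag{5}
$$

We analyze the *ideal chain*, in which each deployment $j\ge2$ is told the handed-on nodes instead of reading them. Let $\mathcal E$ be the event that the following hold in the ideal chain.

- **(E1)** Whenever a node of level $l$ is resolved, $|s_k/\tau_l-f_k(x)|\le\varepsilon_l$ for all $k\in I$ and $x\in B$.
- **(E2)** Let $H$ have level at most $l_\star$ and let $s\in\{3,11\}$. If $sH$ contains a ball of radius $|H|$ centered in $\operatorname{supp}Q$, then each of Steps 1–3 of every deployment has at least $c\min\{(r/h)^d,N\}\log^3n$ visits to $sH$. Here $c>0$ is a small constant.
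- **(E3)** In source mode, no discarded node has a bin meeting $\operatorname{supp}Q$.
- **(E4)** No $\sigma$ is spelled by a group of its host unless it is being handed on.

Condition (E2) applies to $3H$ whenever $H$ meets $\operatorname{supp}Q$. We use four lemmas, proved below.

**Lemma 1.** $\mathbb P(\mathcal E^c)\lesssim n^{-3}$.

**Lemma 2.** *On $\mathcal E$, every node of level $l$ with bin $B$ has the following properties.*

*(a) On $B$, the arms in $I$ have gap at most $10\varepsilon_{l-1}$, and the lead has gap at most $2\varepsilon_{l-1}$. If the node is decided, every arm except the lead has gap greater than $6\varepsilon_l$ on $B$.*

*(b) For every bin $H\supseteq B$, the cube $11H$ contains a ball of radius $|H|$ centered in $\operatorname{supp}Q$.*

*Moreover, at most $C2^{l(d-\alpha\beta)}$ nodes of level $l$ are ever created.*

**Lemma 3.** *On $\mathcal E$, the default arm is optimal at every $x\in\operatorname{supp}Q$ that lies in no current node.*

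**Lemma 4.** *On $\mathcal E$, Algorithm 1 coincides with the ideal chain.*

By Lemmas 2 and 3, on $\mathcal E$ only three kinds of rounds incur regret.

**Rounds involving open nodes.** These do not occur in source mode. Otherwise, let $W$ be the sum of $2^{-\beta l}$ over all rewards given to nodes, where $l$ is the level of the receiving node. Always $W\le mn$, and on $\mathcal E$,

$$
W\lesssim\sum_{l<L}2^{l(d-\alpha\beta)}\tau_l2^{-\beta l}\lesssim W_0:=h^{\alpha\beta-d-\beta}\log n .
$$

By Lemma 2(a), the rounds that supply these rewards cost $O(W_0)$.

A default pull in an open node of level $l$ costs $O(2^{-\beta l})$. Let $\phi_{j,t}=\sum2^{-\beta l}Q_j(B)$, summed over the nodes that are open just before round $t$ of deployment $j$. The expected cost of these default pulls on $\mathcal E$ is then $O(\sum_{j,t}\mathbb E\phi_{j,t})$.

In a Step 1 round, the conditional expected increase of $W$ is at least $\phi_{j,t}/S$. Also, $\phi_{j,t}$ is nonincreasing in $t$, and Step 1 is the longest step. Hence

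$$
\sum_{j,t}\mathbb E\phi_{j,t}\le3S\,\mathbb EW\lesssim(W_0+mn^{-2})\log n .
$$

**Default pulls in nodes of level $L$.** Such a pull costs $O(h^\beta)$ and occurs only where $g\lesssim h^\beta$. By Assumption 2 and $Q_j\le\overline CQ$, the expected total is $O(mnh^{\beta(1+\alpha)})$.

**Writing.** By Lemma 2(a) and smoothness, spelling a node with host $H$ costs $O(M|H|^\beta)$. There are $O(N\log n)$ nodes. By (4), those of level at least $l_\star$ therefore cost $O(Nr^\beta\log^2n)=O(nh^{\beta(1+\alpha)})$ per deployment.

A node of level $l<l_\star$ is written by deployment $j$ only if $\lambda_j\le l$. This is impossible in source mode. Otherwise it forces $j<K\sum_{i\le l}\tau_i\lesssim\tau_l$. Over the whole chain, these nodes cost at most a constant times

$$
M\sum_{l<l_\star}2^{l(d-\alpha\beta)}\tau_l2^{-\beta l}\lesssim W_0\log n .
$$

**Conclusion.** Outside source mode, (5) gives $W_0\log n\lesssim mnh^{\beta(1+\alpha)}$. The event $\mathcal E^c$ contributes $O(mn^{-2})$. The terms of order $mn^{-2}\log n$ are negligible, because $\beta(1+\alpha)\le2d$ implies $h^{\beta(1+\alpha)}\ge n^{-2}$. Thus $\overline R\lesssim nh^{\beta(1+\alpha)}$. Substituting $h$ and using $4\beta(1+\alpha)/d\le8$ proves the theorem. ∎

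### A.1 Proof of Lemma 1

There are at most $2n$ bins of level at most $L$, and each is resolved at most once.

For (E1), fix a bin and an arm $k$. The successive Bernoulli variables, centered at $f_k(X)$, are martingale differences with range one. By the Azuma–Hoeffding inequality, the probability that $\tau_l$ of them are collected and their average exceeds $2^{-\beta l}$ in absolute value is at most $2n^{-4}$. For $X\in3B$ and $x\in B$ we have $|f_k(X)-f_k(x)|\le2C_\beta2^{-\beta l}$. A union bound gives (E1).

For (E2), each round visits $sH$ independently with probability at least $c_\gamma\underline q\,r^{d+\gamma}/S$. Apply (4), Chernoff's bound and a union bound.

For (E3), let $B$ meet $\operatorname{supp}Q$. By (5), the expected number of source observations of each arm in $3B$ is at least of order $\kappa n_Ph^{d+\gamma}\gtrsim\tau_L\log^3n$. Apply Chernoff's bound again.

For (E4), the list handed on by deployment $j$ does not depend on the words $c_j(\cdot)$, and $\mathcal D_j$ depends on them only through the words of listed nodes. Given the list, the slots and $\mathcal D_j$, the word of any other $\sigma$ is therefore uniform. A given group spells it with probability at most $2^{-M}$. For large $n$ there are at most $n^{6K+2}$ possible nodes. There are at most $n$ groups per host and $2n^2$ deployments, so the failure probability is at most $2n^{6K+5-10K}\le2n^{-3}$. ∎

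### A.2 Proof of Lemma 2

We prove (a) by induction on the level, together with the claim that arms outside $I$ have gap greater than $6\varepsilon_{l-1}$ on $B$. These statements hold at the root when it is created, since $\varepsilon_{-1}\ge1$.

Consider the resolution of a node of level $l$, and let $x\in B$. By induction, $I$ contains an arm optimal at $x$. By (E1):

- the arm $\hat k$ has gap at most $2\varepsilon_l$;
- every arm in $I'$ has gap at most $10\varepsilon_l$;
- every arm in $I\setminus I'$ is worse than $\hat k$ by more than $6\varepsilon_l$.

This proves the statements for the children, or for the decided node.

Property (b) is trivial at the root. For any other node, the parent $B'$ was resolved, so $3B'$ contains a point $z\in\operatorname{supp}Q$. This point is within $4|B|$ of every point of $B$. It is therefore within $4.5|H|$ of the center of $H$, and $B(z,|H|)\subseteq11H$.

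Finally, since $|I|\ge2$, part (a) and smoothness give $g\lesssim2^{-\beta l}$ on $11B$. By (b), $Q(11B)\ge\underline q2^{-ld}$. The cubes $11B$ of level $l$ overlap at most $11^d$ times, so Assumption 2 gives the stated count. ∎

### A.3 Proof of Lemma 3

We first show that, after Step 1 of deployment $j$, every current node of level $l<\lambda_j$ whose bin meets $\operatorname{supp}Q$ is decided. Since $l<L$, it suffices to show that the node is closed. This is clear in source mode.

Otherwise, suppose the node is open. At the start of each of the deployments $1,\dots,j$, either it or one of its ancestors was current and open. By (E2), that node received a reward during the deployment. So the node and its ancestors have received at least $j$ rewards. As the node is still open, they have received fewer than $K\sum_{i\le l}\tau_i\le j$, a contradiction.

We now prove the lemma by induction on the deployment. In the first deployment the nodes cover $\operatorname{supp}Q$, by (E3). Suppose that $x\in\operatorname{supp}Q$ is uncovered in deployment $j+1$, and put $\varepsilon=\varepsilon_{\lambda_j-1}$. Since $\lambda_j$ is nondecreasing, $x$ lay in a dropped node of level below $\lambda_j$. That node was decided, so every suboptimal arm has gap greater than $6\varepsilon$ at $x$.

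By (E2), the nearest Step 2 covariate $x'$ of $\mathcal D_j$ is within $2r$ of $x$. The arm pulled there has gap at most $2\varepsilon$ at $x'$. Indeed, it is optimal if $x'$ was uncovered or in a decided node. In the remaining case $x'$ was in a node of level at least $\lambda_j$, and Lemma 2(a) applies.

Moving from $x'$ to $x$ changes a gap by at most $2C_\beta(2r)^\beta\le\varepsilon$. The copied arm thus has gap at most $3\varepsilon$ at $x$, and so it is optimal. ∎

### A.4 Proof of Lemma 4

A bin hosts at most $(r/h)^d$ current nodes, because their bins are disjoint. By Lemma 2 it also hosts at most $CN\log n$. Spelling them takes $O(\min\{(r/h)^d,N\}\log^2n)$ visits. For large $n$, Lemma 2(b) and (E2) supply these visits. So every handed-on node is spelled, and by (E4) no other node is. By induction on $j$, Step 0 returns exactly the list used by the ideal chain. ∎

## Appendix B. Proof of Theorem 2

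We use a hypercube of bumps on a perforated support, as in Audibert and Tsybakov (2007), and thin the source on the bumps, as in Kpotufe and Martinet (2021). The additional ingredient is a population that makes signalling expensive.

### Step 1: constructing the instances

Let $h$ be the largest power of two not exceeding $c_0n_{\rm eff}^{-1/(d+2\beta)}$, where $c_0$ is a small constant. Put

$$
r=h^\theta,\qquad N=h^{\alpha\beta-d},\qquad a=\lceil r/h\rceil,\qquad p=\lceil N^{1/d}/32\rceil .
$$

Then $r\le ah\le2r$, and we take $c_0$ small enough that $ah\le1/16$. The implied constants in this step do not depend on $c_0$. Define

$$
G=\big\{(\tfrac14,\dots,\tfrac14)+8hi:\ i\in\{0,\dots,p-1\}^d,\ (i_1\bmod4a)<a\big\}.
$$

We have $p^d/4\le|G|\le p^d$, so $|G|\asymp N$. The set $G$ lies in a subcube of $[1/4,1/2]^d$ of side at most $h^{\alpha\beta/d}/4$. Let $\delta(x)$ be the distance from $x$ to $G$, and define the subsets of $\mathcal X$

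$$
F=\{\delta\le h\},\qquad E=\{\delta\ge3h\},\qquad T=\{\delta<4ah\}.
$$

**Covariate laws.** Let $Q$ be uniform on $F\cup E$. Let $Q_0$ have $Q$-density proportional to $h^\gamma$ on $F$ and to 1 on $E$. Let $Q^\circ$ have $Q$-density proportional to $r^\gamma$ on $T$ and to 1 off $T$. Since $[3/4,1]^d\subseteq\mathcal X\setminus T\subseteq E$, the normalizing constants have order one. Hence $Q_0,Q^\circ\lesssim Q$.

Both $F$ and $E$ are unions of bins of side $h$, and every point of $\mathcal X$ is within $3h$ of $E$. Thus $E$ fills a constant fraction of every ball of radius $\rho\in[8h,1]$. Also, $F\cup E$ fills a constant fraction of every smaller ball centered in it. This gives Assumption 3, and the transfer condition for $Q_0$.

The set $T$ avoids the slabs on which $(x_1-\frac14)\bmod32ah$ lies in $[12ah,28ah]$. For $x\in\operatorname{supp}Q$ and $\rho\in[32ah,1]$, it follows that $Q^\circ(B(x,\rho))\gtrsim\rho^d$. For smaller $\rho$, we have $Q^\circ(B(x,\rho))\gtrsim r^\gamma\rho^d\gtrsim\rho^{d+\gamma}$. So $Q^\circ$ also satisfies the transfer condition.

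The set $T$ lies in a cube of side $O(h^{\alpha\beta/d}\vee r)$. Using (3) for the last equality, we obtain

$$
Q(F),\,Q^\circ(F)\lesssim Nh^d,\qquad Q_0(F)\lesssim Nh^{d+\gamma},\qquad Q^\circ(T)\lesssim r^\gamma(h^{\alpha\beta}\vee r^d)=Nh^D .\tag{6}
$$

**Rewards.** For $\omega\in\{\pm1\}^G$, let $z\in G$ be the point nearest to $x$ and put

$$
u_\omega(x)=\begin{cases}\omega_z\min\{h,\,2h-\delta(x)\},&\delta(x)\le2h,\\ 2h-\delta(x),&\delta(x)>2h.\end{cases}
$$

This function is 1-Lipschitz. With $b=(C_\beta/2)\wedge\frac14$, take Bernoulli rewards with means

$$
f_1=\tfrac12+b\operatorname{sgn}(u_\omega)|u_\omega|^\beta,\qquad f_2=\tfrac12,\qquad f_k=0\quad(k\ge3).
$$

Assumption 1 holds, and $g=b|u_\omega|^\beta$.

On $\operatorname{supp}Q$ we have $|u_\omega|\ge h\vee(\delta/3)$. So $Q(g\le b\rho^\beta)$ is zero for $\rho<h$. For $h\le\rho\le1$ it is $O(h^{\alpha\beta}+\rho^d)=O(\rho^{\alpha\beta})$. This verifies Assumption 2.

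Off $T$, arm 2 is optimal for every $\omega$, and every other arm has gap at least $br^\beta$.

**Source policy.** Take $\mu(1\mid x)=\kappa/K$ and split the remaining mass equally among the other arms.

### Step 2: relating regret to information

Give $\omega$ the uniform prior, and from now on average $R_j$ over it. By conditioning on the policy's randomness, we may assume the policy is deterministic. Write $\mathsf I$ for mutual information in nats.

**Lemma 5.** *If $Q_j=Q$ and $\mathsf I(\omega;\mathcal D_{j-1},\mathcal D_j)\le|G|/8$, then $R_j\gtrsim nh^{\beta(1+\alpha)}$.*

*Proof.* Let $Z$ be the data available before round $t$ of deployment $j$. The coordinates of $\omega$ are independent, so $\sum_z\mathsf I(\omega_z;Z)\le\mathsf I(\omega;Z)\le|G|/8$. By Pinsker's inequality, any test of $\omega_z$ based on $Z$ errs with probability at least $\frac12\big(1-\sqrt{2\mathsf I(\omega_z;Z)}\big)$. By concavity, these lower bounds sum to at least $|G|/4$.

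The covariate $X_{j,t}$ is independent of $(\omega,Z)$. At each point of $B(z,h)$, the decision whether to pull arm 1 is a test of $\omega_z$, and an error costs at least $bh^\beta$. Since $Q(B(z,h))\ge h^d$, each round costs at least $bh^{d+\beta}|G|/4\gtrsim h^{\beta(1+\alpha)}$. ∎

We bound the information by the chain rule, revealing covariates, arms and rewards in time order. Covariates contribute nothing. On $\operatorname{supp}Q$, the law of a reward depends on $\omega$ only when arm 1 is pulled in $F$. Comparing it there with Bernoulli$(1/2)$ shows that each reward contributes at most

$$
4b^2h^{2\beta}\,\mathbb P(X\in F,\ \text{arm 1 is pulled}).\tag{7}
$$

### Step 3: bounding the information

**Case 1: the first term attains the minimum defining $n_{\rm eff}$.** Take $Q_j=Q$ for all $j\ge1$ and reveal the entire history. Arms then contribute nothing. By (6) and (7),

$$
\mathsf I(\omega;\mathcal D_0,\dots,\mathcal D_m)\lesssim(mn+\kappa n_Ph^\gamma)Nh^{d+2\beta}\le2c_0N .
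$$

For small $c_0$, Lemma 5 applies to every deployment.

**Case 2: $n_{\rm eff}=n^{(d+2\beta)/D}$.** Now $nh^D\le c_0$. Take $Q_j=Q^\circ$ for odd $j$, and $Q_j=Q$ for even $j\ge2$. Fix an odd $j<m$ and reveal only $\mathcal D_j$ and $\mathcal D_{j+1}$.

The arms of $\mathcal D_{j+1}$ contribute nothing, since they are functions of what has been revealed. By (7), the rewards in the two logs contribute $O(nNh^{d+2\beta})=O(c_0N)$.

Each arm of $\mathcal D_j$ contributes at most its conditional entropy given its covariate. For any probability kernel $\nu$, this entropy is at most $\mathbb E[-\log\nu(\pi_{j,t}\mid X_{j,t})]$. On $T$, let $\nu$ be uniform. Off $T$, let it give mass $1-c_0/n$ to arm 2 and split the rest equally. The expected number of pulls of other arms off $T$ is at most $R_j/(br^\beta)$. The arms of $\mathcal D_j$ therefore contribute at most

$$
nQ^\circ(T)\log K+2c_0+\frac{R_j}{br^\beta}\log\frac{Kn}{c_0}.
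$$

By (6) and $N\ge1$, there is a constant $C$, independent of $c_0$, such that

$$
\mathsf I(\omega;\mathcal D_j,\mathcal D_{j+1})\le Cc_0N+\frac{R_j}{br^\beta}\log\frac{Kn}{c_0}.\tag{8}
$$

Choose $c_0$ so that the first term is at most $|G|/16$. If the second term is also at most $|G|/16$, Lemma 5 gives $R_{j+1}\gtrsim nh^{\beta(1+\alpha)}$. Otherwise, by (3),

$$
R_j\gtrsim\frac{Nr^\beta}{\log n}\ge\frac{nh^{\beta(1+\alpha)}}{\log n}.
$$

There are $\lfloor m/2\rfloor\ge m/3$ disjoint pairs $(j,j+1)$ of this kind.

In both cases $\overline R\gtrsim nh^{\beta(1+\alpha)}/\log n$. Since $h\asymp n_{\rm eff}^{-1/(d+2\beta)}$, the theorem follows. ∎

## Appendix C. Proof of Theorem 3

We may assume that $n$ is large. Put $\Delta=h^\beta$. Then $n^{-3/2}\le\eta\le\Delta/16$.

Fix a bin $B$ of side $h$. Order the arms by decreasing mean at its center, and cut the list at the first drop larger than $(2C_\beta+1)\Delta$. Call the arms before the cut *good*; if there is no such drop, all arms are good. On $B$, every value of a good arm's mean exceeds every value of a bad arm's mean by at least $\Delta$.

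Good arms have gap $O(\Delta)$ on $B$, and so they incur regret only where $g\lesssim\Delta$. Summed over bins, they cost $O(n\Delta^{1+\alpha})$ per deployment. Let $p_j$ be the probability, given $\mathcal D_{j-1}$, that deployment $j$ pulls a good arm at a covariate in $B$. It remains to prove that

$$
\mathbb E(1-p_j)\lesssim\eta/\Delta=\Delta^{1+\alpha}\qquad(j\ge n^2).\tag{9}
$$

**One deployment.** Since $\operatorname{supp}Q=\mathcal X$, we have $Q_j(B)\ge ch^{d+\gamma}$. Put $J=\lfloor cnh^{d+\gamma}/4\rfloor$ and $\xi=J\Delta/8$, so that $\xi\asymp\log^2n$. The log $\mathcal D_j$ has at least $2J$ entries in $B$, except with probability at most $e^{-J/2}\le e^{-\xi}$.

Condition on $\mathcal D_{j-1}$ and on which rounds fall in $B$, and suppose there are at least $2J$ of them. These entries are independent and identically distributed, with arms independent of covariates. We have $p_{j+1}\ge(1-\eta)U+\eta/K$, where $U$ is the average, over ordered pairs of distinct entries, of

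$$
Y\,\mathbf 1\{\text{first arm good}\}+(1-Y)\,\mathbf 1\{\text{second arm good}\},
$$

and $Y$ is the first reward. Let $y_+$ and $y_-$ be the mean rewards of good and bad pulls. Then

$$
q:=\mathbb EU=p_j+p_j(1-p_j)(y_+-y_-)\ge p_j+\Delta p_j(1-p_j).\tag{10}
$$

**Good arms become common.** Following Hoeffding (1963), write $U$ as an average of means of $J$ independent $[0,1]$-valued variables with mean $q$. By convexity, for $s>0$,

$$
\mathbb Ee^{-sU}\le\big(1-q(1-e^{-s/J})\big)^J\le e^{-sq(1-s/(2J))}.
$$

For $s=(1-\eta)\xi$, the right side is at most $e^{-\xi q(1-\Delta/8)}$. By (10), this is at most $e^{-\xi p_j}$ when $p_j\le1/2$, and at most $e^{-7\xi/16}$ otherwise. Since $\xi\ge K$, the quantities $v_j=\mathbb Ee^{-\xi p_j}$ satisfy

$$
v_{j+1}\le e^{-\eta}v_j+2e^{-7\xi/16},\qquad\text{and so}\qquad v_j\le e^{-\eta(j-1)}+4\eta^{-1}e^{-7\xi/16}.
$$

For $j\ge j_0:=1+\lceil\xi/\eta\rceil$, Markov's inequality gives $\mathbb P(p_j\le1/4)\le e^{\xi/4}v_j\le\eta$.

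**Bad arms become rare.** By (10), $1-q\le(1-p_j)(1-\Delta p_j)$. Hence, for $j\ge j_0$,

$$
\mathbb E(1-p_{j+1})\le(1-\Delta/4)\,\mathbb E(1-p_j)+3\eta .
$$

Since $j_0\le n^2/2$ and $\Delta\ge1/n$, iterating this inequality proves (9). ∎
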